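# The Price of Boosting Along a Curved Kink: Sharp Nonmonotonicity Thresholds for the Inexact Boosted DC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the first component of a DC function is nondifferentiable, the inexact nonmonotone boosted DC algorithm (InmBDCA) lets its linesearch raise the objective by a slack $\nu_k$. Any positive slack makes the linesearch terminate. We ask how much slack is needed for the boost to accelerate. For an exact penalty on a ball, the answer depends on one explicit number $K$, the curvature of the penalty divided by $2(\sigma-\theta)$. Here $\sigma$ is the modulus of strong convexity and $\theta$ is the relative error tolerance. If $K>1$, each unit of accelerated descent costs $K-1$ units of slack, and this constant is sharp. Under the mean-type rule with weight $\Delta$, the optimal number of iterations needed to halve the gap near the solution has order $\log\sigma$, $\sqrt\sigma$ or $\sigma$ according as $K\Delta<1$, $K\Delta=1$ or $K\Delta>1$. Under the max-type rule with memory one, it has order $\log\sigma$ for every fixed $K>1$. For one constraint, the upper bounds are global and allow both DC components to be nondifferentiable. Locally, the separation between the two rules persists for any number of active constraints.

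## 1. Introduction

This paper concerns the minimization of a difference $\phi=g-h$ of convex functions when $g$ is nondifferentiable at the solution. The boosted DC algorithm [3, 4] lengthens the step of the DC algorithm (DCA) by a linesearch. For nondifferentiable $g$, the search direction may point uphill [4]. Ferreira, Santos and Souza [7] therefore added a slack $\nu_k$ to the Armijo test. Ferreira, Mordukhovich, Santos and Souza [6] then allowed relative errors in the subproblems, obtaining InmBDCA.

Three families of slack strategies are analyzed in [6]. They include the max-type rule of Grippo, Lampariello and Lucidi [8] and the mean-type rule of Zhang and Hager [12]. The complexity bounds in [6] have the same order as the bound for DCA, and the slack enters them only as a loss. This leaves a basic question: *how much slack does the boost need in order to be useful, and which strategies supply it?*

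We answer it for exact penalty functions. The slack a run needs is proportional to the decrease it is to achieve (Theorem 8). Below the critical proportion, no choice of trial steps improves on DCA by more than a constant factor. Above it, explicit trial steps reduce the dependence on $\sigma$ from linear to logarithmic (Theorems 4 and 11). The max-type rule escapes the threshold because it returns slack that has been spent (Theorem 5).

The obstruction is a form of the Maratos effect [10], in which an exact penalty rejects useful steps along a curved constraint. Nonmonotone linesearches are a classical remedy in sequential quadratic programming [5, 11]. There the aim is to accept a given Newton step, whereas here the steps must grow by an unbounded factor. For boosted DC methods, worst-case rates are studied in [1], and an improved method for nondifferentiable $g$ is proposed in [9]. The closest lower bound known to us is that of An [2, Theorem 4.2], who shows that the quadratic forcing term of the linesearch limits boosting on flat quadratics. Our lower bounds do not use that term. We know of no earlier result that determines the necessary slack or separates the strategies of [6] by complexity.

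Section 2 recalls the algorithm, and Section 3 states the problem. Section 4 introduces the trial steps, whose complexity is analyzed in Section 5. Section 6 proves the lower bounds. Section 7 combines them into sharp thresholds, and Section 8 concludes.

## 2. Preliminaries

Let $g,h:\mathbb R^n\to\mathbb R$ be strongly convex with modulus $\sigma$. Fix $\rho>0$ and $\theta\in[0,\sigma/2)$, and put $s:=\sigma-\theta$. We use InmBDCA with exact subgradients of $h$.

**Algorithm (InmBDCA [6]).** Given $x^k$, choose $w^k\in\partial h(x^k)$ and find $y^k$ and $\xi^k\in\partial g(y^k)$ such that
$$\|\xi^k-w^k\|\le\theta\|d^k\|,\qquad d^k:=y^k-x^k. \tag{1}$$
Stop if $d^k=0$. Otherwise choose a slack $\nu_k\ge0$ and a trial step $\bar\lambda_k\ge0$. Backtrack from $\bar\lambda_k$ to a step $\lambda_k$ satisfying
$$\phi(y^k+\lambda_kd^k)\le\phi(y^k)-\rho\lambda_k^2\|d^k\|^2+\nu_k, \tag{2}$$
and set $x^{k+1}:=y^k+\lambda_kd^k$.

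Adding the strong convexity inequalities for $g$ and $h$, and using (1) and (2), gives
$$E_k:=\nu_k+\phi(x^k)-\phi(x^{k+1})\ \ge\ \phi(x^k)-\phi(y^k)\ \ge\ s\|d^k\|^2. \tag{3}$$
The strategies of [6, Section 5] are:

- **(A1)** $\nu_{k+1}\le(1-\Delta_{\min})E_k$, where $\Delta_{\min}\in[0,1)$;
- **(A2)** $\sum_k\nu_k<\infty$;
- **(A3)** $\nu_k=o(\|d^k\|^2)$.

Under (A1), the sequence $\phi(x^k)+\nu_k$ is nonincreasing. Its two main instances are the *mean rule* with weight $\Delta\in(0,1)$ and the *max rule* with memory $J\ge1$:
$$\nu_{k+1}=(1-\Delta)E_k,\qquad\qquad \nu_k=\max_{0\le j\le\min\{k,J\}}\phi(x^{k-j})-\phi(x^k).$$

We write $t_+:=\max\{t,0\}$.

**Lemma 1.** *Let $\psi$ be convex with modulus $\ell_0\ge0$ and have an $\ell$-Lipschitz gradient. For $d=y-x$ and $t\ge0$,*
$$\tfrac{\ell_0}2\,t(1+t)\|d\|^2\le\psi(y+td)+t\psi(x)-(1+t)\psi(y)\le\tfrac\ell2\,t(1+t)\|d\|^2 .$$

*Proof.* We have $y=\frac t{1+t}x+\frac1{1+t}(y+td)$. Apply the convexity of $\psi-\frac{\ell_0}2\|\cdot\|^2$ and of $\frac\ell2\|\cdot\|^2-\psi$. ∎

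## 3. Problem Statement and Discussions

Let $g_0,h_0,c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be convex. Put
$$f:=g_0-h_0,\qquad c:=\max_ic_i,\qquad C:=\{c\le0\},\qquad \mathcal M:=\{c_1=\dots=c_m=0\}.$$
To minimize $f$ on $C$, we apply InmBDCA to
$$\phi=f+\tau c_+=g-h,\qquad g:=g_0+\tau c_++\tfrac\sigma2\|\cdot\|^2,\qquad h:=h_0+\tfrac\sigma2\|\cdot\|^2 .$$
Our standing assumption is the following.

**(P1)** The gradient $\nabla g_0$ is $L$-Lipschitz and each $\nabla c_i$ is $\ell$-Lipschitz. The set $C$ is bounded, and $c(\hat x)<0$ for some $\hat x$.

Write $\bar f:=\min_Cf$. Put $u^k:=\nabla g_0(y^k)-(w^k-\sigma x^k)$, and note that $w^k-\sigma x^k\in\partial h_0(x^k)$. Subdifferential calculus gives
$$\xi^k-w^k=u^k+\sigma d^k+\sum_i\mu_i^k\nabla c_i(y^k), \tag{4}$$
where $\mu^k\ge0$ and $|\mu^k|:=\sum_i\mu^k_i\le\tau$. Moreover, $\mu_i^k>0$ only if $c_i(y^k)=c_+(y^k)$, and $|\mu^k|=\tau$ if $y^k\notin C$. Convexity then yields
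$$\sum_i\mu_i^k\langle\nabla c_i(y^k),z-y^k\rangle\le|\mu^k|\,c(z)\quad\text{for all }z. \tag{5}$$

**Lemma 2.** *There is $M\ge1$, depending only on $g_0,h_0,c$, with the following property. If $\sigma,\tau>M$ and $c(x^k)\le1/\sigma$, then $|\mu^k|\le M$ and $y^k\in C$.*

*Proof.* The set $\Omega:=\{c\le1\}$ is bounded. Let $G$ bound $\|\nabla g_0(z)-w\|$ for $z\in\Omega$ and $w\in\partial h_0(\Omega)$. Put $t_0:=2/|c(\hat x)|$, $r:=t_0\operatorname{diam}\Omega$ and
$$M:=\max\{1,\ t_0,\ Gr+\tfrac12(G+\tfrac32r)^2\}.$$
The point $z:=x^k+(t_0/\sigma)(\hat x-x^k)$ satisfies $c(z)\le-1/\sigma$ and $\|z-x^k\|\le r/\sigma$. By (4), (5), (1) and the monotonicity of $\nabla g_0$,
$$\frac{|\mu^k|}\sigma\le\langle u^k+\sigma d^k-(\xi^k-w^k),\,z-y^k\rangle\le G\Big(\frac r\sigma+\|d^k\|\Big)+\frac32r\|d^k\|-\frac\sigma2\|d^k\|^2 .$$
Maximizing over $\|d^k\|$ gives $|\mu^k|\le M<\tau$. Hence $y^k\in C$. ∎

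The two quantities that govern our results are
$$K:=\frac{\tau\ell}{2(\sigma-\theta)},\qquad\kappa:=\frac{\sigma-\theta}\Lambda,\qquad\text{where }\Lambda:=L+M\ell+2\rho .$$
From now on, $\sigma,\tau>M$, $K\ge1$, $\kappa\ge1$ and $x^0\in C$. Put $F:=f(x^0)-\bar f$.

For $\epsilon\in(0,1]$, let $N_\epsilon$ be the first index $k$ with $s\|d^k\|\le\epsilon$. By (4), the KKT residual $\|u^k+\sum_i\mu_i^k\nabla c_i(y^k)\|$ is then at most $3\epsilon$, whatever $\sigma$ is. With $\lambda_k=0$, estimate (3) gives
$$N_\epsilon\le\kappa\,\Lambda F/\epsilon^2 . \tag{6}$$
The bounds of [6, Section 7] are no smaller. The factor $\kappa$ measures how much too short the DCA steps are, and boosting should remove it.

**Remark 1.** Let $m=1$ and $c=\frac12(\|\cdot\|^2-1)$, and let $y^k$ lie on the sphere. Put $a=s\|d^k\|^2$. A boost $\lambda$ gains roughly $\lambda a$ in $f$. If $x^k$ is also on the sphere, it incurs the penalty $K\lambda(1+\lambda)a$, which is quadratic in $\lambda$. If instead $x^k$ lies outside the ball with penalty $p$, the step $\lambda=p/(Ka)$ ends with the same penalty $p=K\lambda a$. Thus a slightly infeasible iterate aims the ray along a long chord, and the cost becomes linear in $\lambda$. This motivates the construction below.

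## 4. Aimed Trial Steps

Fix $\gamma\in(0,\frac12]$ and put
$$a_k:=s\|d^k\|^2,\quad p_k:=\tau c_+(x^k),\quad q_k:=\tau\min_i\,(c_i(x^k))_+,\quad\alpha:=\frac{\epsilon^2}s,\quad b:=\gamma\kappa\alpha=\frac{\gamma\epsilon^2}\Lambda .$$
Then $a_k>\alpha$ for $k<N_\epsilon$, and $q_k=p_k$ if $m=1$. For $P\in[0,b]$, the trial step *aimed at $P$* is
$$\bar\lambda_k:=\max\{\lambda\in[0,b/a_k]\ :\ \tau c(y^k+\lambda d^k)\le P\}.$$
We call it *full* if $\bar\lambda_ka_k=b$. For quadratic constraints it has a closed form.

**Lemma 3.** *Let $k<N_\epsilon$ and $p_k\le b$. Then $y^k\in C$, so the step $\lambda$ aimed at $P\in[0,b]$ exists. It has the following properties.*

1. *$f(x^k)-f(y^k)\ge(1-\gamma)a_k$ and $f(y^k)-f(y^k+\lambda d^k)\ge(1-\gamma)\lambda a_k+\rho\lambda^2\|d^k\|^2$.*
2. *It is accepted if $P\le\nu_k+(1-\gamma)\lambda a_k$. In that case $p_{k+1}\le P$, with equality unless the step is full.*
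3. *$(1+\lambda)a_k\ge q_k/K$. If $P\ge q_k$, then $\lambda a_k\ge q_k/K$.*

*Proof.* Since $b\le1/\ell$ and $\tau\ge\sigma/\ell$, we have $c(x^k)\le1/\sigma$. Thus Lemma 2 applies. By (4), and by (5) with $z=x^k$,
$$\langle u^k,d^k\rangle\le-a_k+\frac{Mb}\tau\le-a_k+\frac b{2\kappa}\le-\Big(1-\frac\gamma2\Big)a_k .$$
Convexity of $g_0$ and $h_0$ gives $f(x^k)-f(y^k)\ge-\langle u^k,d^k\rangle$. Smoothness of $g_0$ and monotonicity of $\partial h_0$ give
$$f(y^k+\lambda d^k)-f(y^k)\le\lambda\langle u^k,d^k\rangle+\tfrac L2\lambda^2\|d^k\|^2 .$$
Finally, $\lambda a_k\le b$ implies $(\frac L2+\rho)\lambda^2\|d^k\|^2\le\lambda b/(2\kappa)\le\gamma\lambda a_k/2$. This proves assertion 1. Assertion 2 follows from it, from $\phi(y^k)=f(y^k)$, and from the continuity of $c$.

For assertion 3 we may assume $q_k>0$. Lemma 1, applied to each $c_i$, gives
$$\tau c(y^k+td^k)\le t\big(K(1+t)a_k-q_k\big)\qquad(t\ge0).$$
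The right side equals $q_k$ at $t^*:=q_k/(Ka_k)\le b/a_k$ and vanishes at $t^*-1$. Hence $\lambda\ge t^*-1$ always, and $\lambda\ge t^*$ if $P\ge q_k$. ∎

In particular, an accepted step of this kind, or a step with $\lambda_k=0$, satisfies
$$f(x^k)-f(x^{k+1})\ge\tfrac12(1+\lambda_k)a_k,\qquad\phi(x^k)-\phi(y^k)\ge p_k+\tfrac\alpha2,\qquad f(x^k)\ge\bar f. \tag{7}$$

## 5. Iteration-Complexity Analysis

The bounds of this section hold for all errors allowed by (1), and the constants in $O(\cdot)$ are absolute. Every trial step we use is accepted without backtracking. The proofs concern only indices $k<N_\epsilon$.

**Theorem 4.** *Let $m=1$, use the mean rule with any $\nu_0\ge0$, and put $\chi:=1-K\Delta$. There are trial steps for which*
$$N_\epsilon=O\Big(\frac K\chi\Big[\log2\kappa+\frac{\Lambda F}{(1-\Delta)\epsilon^2}\Big]\Big)\ \text{ if }\chi>0,\qquad N_\epsilon=O\Big(\sqrt\kappa\Big[1+\frac{K\Lambda F}{(1-\Delta)\epsilon^2}\Big]\Big)\ \text{ if }\chi=0 .$$

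*Proof.* Take $\gamma=\chi/2$ if $\chi>0$, and $\gamma=1/(2\sqrt\kappa)$ if $\chi=0$. Put $\bar P:=(1-\Delta)b/6$, $P_0=P_1:=0$ and
$$P_{k+2}:=\min\Big\{\bar P,\ \frac{1-\gamma}KP_{k+1}+(1-\Delta)\Big(P_k+\frac\alpha2\Big)\Big\}. \tag{8}$$
This sequence is nondecreasing by induction. Aim step $k$ at $P_{k+1}$. We claim that at each $k$ at least one of the following holds:

- (a) $p_k=P_k$ and $\nu_k+\frac{1-\gamma}KP_k\ge P_{k+1}$;
- (b) $\nu_k\ge2\bar P$.

Alternative (a) holds for $k=0$. Under either alternative, Lemma 3 shows that step $k$ is accepted. By (7),
$$E_k\ge\nu_k+\tfrac12(1+\lambda_k)a_k-\bar P. \tag{9}$$
If the step is full, then $\nu_{k+1}\ge(1-\Delta)(b/2-\bar P)\ge2\bar P$, which is (b).

Otherwise $p_{k+1}=P_{k+1}$. We also have $E_k\ge P_k+\alpha/2$: this follows from (3) and (7) under (a), and from (9) under (b). Now (8) gives (a) at $k+1$, and the claim is proved.

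For each $k\ge1$, either step $k-1$ is full or $p_k=P_k$. In both cases, Lemma 3 and (7) give
$$f(x^{k-1})-f(x^{k+1})\ge P_k/(2K).$$
Summing yields $\sum_{k<N}P_k\le4KF$ for every $N<N_\epsilon$. Hence, if $P_{k_0}=\bar P$,
$$N_\epsilon\le k_0+1+\frac{24K\Lambda F}{(1-\Delta)\gamma\epsilon^2}.$$

It remains to bound $k_0$. By (8) and monotonicity,
$$P_{k+2}\ge\min\Big\{\bar P,\ \Big(1+\frac{\chi-\gamma}K\Big)P_k+(1-\Delta)\frac\alpha2\Big\}.$$
If $\chi>0$, the growth factor is $1+\chi/(2K)$ and $\bar P/P_2\le\kappa$. Thus $k_0=O(K\chi^{-1}\log2\kappa)$.

If $\chi=0$, then $\gamma\bar P=(1-\Delta)\alpha/24$. So the sequence gains at least $(1-\Delta)\alpha/4$ every two steps until it reaches $\bar P=(1-\Delta)\sqrt\kappa\,\alpha/12$. Thus $k_0=O(\sqrt\kappa)$. ∎

The max rule needs no upper bound on $K$.

**Theorem 5.** *Use the max rule, and assume one of the following.*

- *(a) $m=1$. In this case put $K':=K$.*
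- *(b) $J\ge2$, the $c_i$ are strongly convex with modulus $\ell_0>0$, $x^0\in\mathcal M$, and (1) yields $y^k\in\mathcal M$ whenever $\phi(x^k)\le\phi(x^0)$. In this case put $K':=K\ell/\ell_0$.*

*Then there are trial steps for which*
$$N_\epsilon=O\Big(K'\log\Big(1+\frac\kappa{K'}\Big)+\min\{K',\kappa\}\frac{\Lambda F}{\epsilon^2}\Big).$$

*Proof.* Take $\gamma=\frac12$, $\bar P:=b/4=\kappa\alpha/8$, $P_0:=0$ and
$$P_{j+1}:=\min\{\bar P,\ P_j+\pi_j\},\qquad\pi_j:=\tfrac14(\alpha+P_j/K').$$
We group the iterations into rounds. Round $j$ starts at an index $k$ with $\nu_k\ge P_j$ and, in case (b), with $x^k\in\mathcal M$. Aim step $k$ at $P_j$. It is accepted by Lemma 3.

If this step is full, (7) shows that it lowers $f$ by at least $(\alpha+b)/2\ge\pi_j$. It lowers $\phi$ by at least $b/2-\bar P\ge P_{j+1}$.

If it is not full, then $p_{k+1}=P_j$ and $q_{k+1}/K\ge P_j/K'$. In case (b), the latter inequality follows from Lemma 1 because $x^k,y^k\in\mathcal M$. Aim step $k+1$ at $0$. This step is accepted and lowers $f$ by at least $\frac12\max\{\alpha,P_j/K'\}\ge\pi_j$. It also removes the penalty, so it lowers $\phi$ by at least $P_j+\pi_j\ge P_{j+1}$.

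In both situations the last step lowered $\phi$ by at least $P_{j+1}$. In case (a), the next slack is therefore at least $P_{j+1}$, and the round ends. In case (b), append one step with $\bar\lambda=0$. It lands in $\mathcal M$ and increases neither $f$ nor $\phi$. Since $J\ge2$, the next slack is again at least $P_{j+1}$.

Thus round $j$ has at most three steps and lowers $f$ by at least $\pi_j$. Until $P_j$ reaches $\bar P$, the number $P_j+K'\alpha$ grows by the factor $1+1/(4K')$. This takes $O(K'\log(1+\kappa/K'))$ rounds. Afterwards $\pi_j\ge\epsilon^2/(32\Lambda\min\{K',\kappa\})$, and $f(x^k)\ge\bar f$ bounds the number of remaining rounds. ∎

The slack in (2) is measured from $\phi(y^k)$. Measuring the decrease from $\phi(x^k)$ instead also works for every $K$, and it makes $\phi(x^k)$ nonincreasing.

**Proposition 6.** *Let $m=1$ and $\nu_k:=\phi(x^k)-\phi(y^k)$. There are trial steps for which*
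$$N_\epsilon=O\big(K\log(1+\kappa/K)\,(1+\Lambda F/\epsilon^2)\big).$$

*Proof.* Take $\gamma=\frac12$ and aim step $k$ at $\min\{b,\ p_k+\frac12(\alpha+p_k/K)\}$. By Lemma 3 and (7), the step is accepted and lowers $f$ by at least $\frac12(\alpha+p_k/K)$.

Put $z_0=0$ and $z_{j+1}=z_j+\frac12(\alpha+z_j/K)$. The first index $j_0$ with $z_{j_0}\ge b$ is $O(K\log(1+\kappa/K))$. Consider $j_0$ consecutive steps starting at $k$. If one of them is full, $f$ drops by at least $b/2$. Otherwise $p_{k+j}\ge z_j$ for $j<j_0$, and $f$ drops by at least $z_{j_0}\ge b$. Since $b=\epsilon^2/(2\Lambda)$, the bound follows. ∎

## 6. Lower Bounds on the Measure of Nonmonotonicity

We now allow arbitrary trial steps and slacks, and we add an assumption.

**(P2)** The gradient $\nabla h_0$ is $L$-Lipschitz, and each $c_i$ is strongly convex with modulus $\ell_0>0$.

Put $\mathcal L_\mu:=f+\sum_i\mu_ic_i$ and $v^k:=\nabla\mathcal L_{\mu^k}(y^k)$. By (4),
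$$v^k=(\xi^k-w^k)-\big(\nabla h(y^k)-\nabla h(x^k)\big).$$
Therefore
$$s\|d^k\|^2\le-\langle v^k,d^k\rangle\le\bar s\|d^k\|^2,\qquad\|v^k\|\le3\bar s\|d^k\|. \tag{10}$$
Here $\bar s=\sigma+\theta+L$ is always valid. One may take $\bar s=s+L$ if $\xi^k-w^k=\theta d^k$ for all $k$, which for $\theta=0$ is the exact algorithm. Put
$$K_*:=\frac{(\tau-M)\ell_0}{2\bar s}.$$

We say that a run *follows the kink up to $N$ at scale $\bar a$* if $x^0\in\mathcal M$ and, for all $k\le N$,
$$y^k\in\mathcal M,\qquad|\mu^k|\le M,\qquad\mathcal L_{\mu^k}\text{ is convex},\qquad\bar s\|d^k\|^2\le\bar a .$$
Section 7 shows that the displayed conditions hold automatically near a nondegenerate solution. Throughout this section we consider such a run, assume $K_*>1$, and write
$$D_k:=\phi(x^k)-\phi(y^k),\quad\delta_k:=\phi(y^k)-\phi(y^{k+1}),\quad T_k:=\phi(x^0)-\phi(y^k),\quad S_N:=\sum_{k<N}\nu_k .$$
The test (2) gives
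$$D_{k+1}\le\nu_k+\delta_k. \tag{11}$$

**Lemma 7.** *We have $D_0\le2\bar a$. For $k<N$ and $\eta\in(0,1]$,*
$$\delta_k\le\frac{D_k+\eta\,(D_{k+1}-D_k)_+}{K_*}+\frac{4\bar a}\eta. \tag{12}$$

*Proof.* The functions $\phi$ and $\mathcal L_{\mu^k}$ agree on $\mathcal M$. Hence
$$D_0\le-\langle v^0,d^0\rangle+\tfrac12(L+M\ell)\|d^0\|^2\le2\bar a .$$
Convexity of $\mathcal L_{\mu^k}$ gives, for all $x$,
$$\phi(x)\ge\phi(y^k)+\langle v^k,x-y^k\rangle+(\tau-M)c_+(x).$$
Take $x=x^k$ and then $x=y^{k+1}=y^k+\lambda_kd^k+d^{k+1}$. By (10),
$$D_k\ge(\tau-M)c_+(x^k),\qquad\delta_k\le\lambda_k\bar s\|d^k\|^2+3\bar a. \tag{13}$$
The first estimate holds for all $k\le N$. Since $c_1(y^k)=0$, combining it with Lemma 1 gives
$$K_*\lambda_k(1+\lambda_k)\bar s\|d^k\|^2\le D_{k+1}+\lambda_kD_k .$$
For $X:=\lambda_k\bar s\|d^k\|^2-D_k/K_*$, this reads $K_*(1+\lambda_k)X\le D_{k+1}-D_k$. If $X>0$, then $X\le\lambda_k\bar a$, and so $K_*X^2\le\bar a(D_{k+1}-D_k)$. In all cases, therefore,
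$$X\le\frac{\eta\,(D_{k+1}-D_k)_+}{K_*}+\frac{\bar a}{4\eta}.$$
Insert this in the second estimate of (13). ∎

The next theorem says that any descent beyond $O(\bar a)$ per iteration must be paid for with slack, at a rate arbitrarily close to $K_*-1$.

**Theorem 8.** *For every $\eta\in(0,1]$,*
$$\sum_{k<N}\nu_k\ \ge\ \Big(\frac{K_*}{1+\eta}-1\Big)\big(\phi(x^0)-\phi(y^N)\big)-\frac{4K_*(N+1)\bar a}\eta .$$

*Proof.* We have $T_N=D_0+\sum_{k<N}\delta_k$, so (11) gives $\sum_{k\le N}D_k\le S_N+T_N$. Summing (12) now yields
$$T_N\le\frac{1+\eta}{K_*}(S_N+T_N)+\frac{4(N+1)\bar a}\eta .$$
Rearranging proves the claim. ∎

Two further bounds limit how quickly the steps can grow. The first applies to every linesearch that stays in the initial sublevel set.

**Theorem 9.**

1. *If $\phi(x^k)\le\phi(x^0)$ for all $k\le N$, then*
$$N+1\ge(K_*-1)\log\Big(1+\frac{T_N}{4K_*\bar a}\Big).$$
2. *Let (A1) hold with $\nu_0=0$ and $\Delta_{\min}=\Delta>0$. If $N(1/K_*-\Delta)\le\frac14$, then*
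$$T_N\le128\,\Delta^{-2}(N+1)^2\,\bar a .$$

*Proof.* Under the first hypothesis, $0\le D_k\le T_k$. We claim that
$$T_{k+1}\le T_k+T_{k+1}/K_*+4\bar a .$$
This is trivial if $T_{k+1}\le T_k$, and otherwise it follows from (12) with $\eta=1$. It also holds for $k=-1$ with $T_{-1}:=0$. Thus each step multiplies $T_k+4K_*\bar a$ by at most $(1-1/K_*)^{-1}\le e^{1/(K_*-1)}$. This proves assertion 1.

For assertion 2, put
$$V_k:=D_k+\nu_k,\qquad r_k:=E_k-\nu_{k+1}-\Delta D_k,\qquad B:=D_0+\sum_{k<N}(\delta_k-\Delta D_k)_+ .$$
By (A1) and (3), $r_k\ge\Delta(E_k-D_k)\ge0$. Since $E_k=\nu_k+D_k+\delta_k-D_{k+1}$,
$$V_{k+1}-V_k=\delta_k-\Delta D_k-r_k .$$
Let all terms with negative indices be zero. Because $V_0=D_0$ and $V_N\ge0$, we obtain
$$D_k\le V_k\le B,\qquad\sum_{k<N}r_k\le B,\qquad\sum_{k\le N}|V_k-V_{k-1}|\le2B .$$

Write $V_k=D_k+(1-\Delta)D_{k-1}+e_k$. Then $e_0=0$ and $e_{k+1}=E_k-D_k-r_k$, so $|e_{k+1}|\le r_k/\Delta$. Taking differences shows that $W:=\sum_{k\le N}|D_k-D_{k-1}|$ satisfies
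$$W\le2B+(1-\Delta)W+2B/\Delta .$$
Hence $W\le4B/\Delta^2$. Now (12) with $\eta=\Delta^2/16$ gives
$$B\le2\bar a+N\Big(\frac1{K_*}-\Delta\Big)_+B+\eta W+\frac{4N\bar a}\eta\le\frac B2+\frac{64(N+1)\bar a}{\Delta^2}.$$
Finally, $T_N\le B+\Delta\sum_{k<N}D_k\le(N+1)B$. ∎

## 7. Sharp Thresholds Near a Solution

We impose the following nondegeneracy condition.

**(P3)** There are $\bar x\in\mathcal M$ and $\bar\mu\in(0,\infty)^m$ with $\nabla\mathcal L_{\bar\mu}(\bar x)=0$. The vectors $\nabla c_i(\bar x)$ are linearly independent, and $\mathcal L_\mu$ is convex for all $\mu$ near $\bar\mu$.

The first conclusion of the next lemma is the usual identification of active constraints.

**Lemma 10.** *Let (P1)–(P3) hold. There is $A\ge1$, independent of $\sigma,\tau,\theta$, such that for all large $\sigma$ and $\tau$ some $F_0=F_0(\sigma,\tau)\in(0,1]$ has the following property. If $\phi(x^k)-\bar f\le F_0$, then $y^k\in\mathcal M$, $|\mu^k|\le M$, $\mathcal L_{\mu^k}$ is convex, and*
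$$A^{-1}\big(\phi(y^k)-\bar f\big)\le\sigma^2\|d^k\|^2\le A\big(\phi(x^k)-\bar f\big). \tag{14}$$

*Proof.* We omit the index $k$. By (P2) and (P3), $\mathcal L_{\bar\mu}$ is strongly convex with minimizer $\bar x$. For $\tau\ge2|\bar\mu|$ we have $\phi\ge\mathcal L_{\bar\mu}+\sum_i\bar\mu_i|c_i|$. Thus $\bar f=f(\bar x)$, and some fixed $\omega>0$ satisfies
$$\phi(z)-\bar f\ge\omega\Big(\|z-\bar x\|^2+\sum_i|c_i(z)|\Big)\quad\text{for all }z. \tag{15}$$
Since $\nabla h(\bar x)\in\partial g(\bar x)$, strong monotonicity of $\partial g$ gives
$$\sigma\|y-\bar x\|\le\theta\|d\|+(\sigma+L)\|x-\bar x\|.$$
Hence $\|y-\bar x\|\le5\|x-\bar x\|$.

As $x\to\bar x$, we get $v\to0$ by (10), and then $\mu\to\bar\mu$ by linear independence. By (15), we can therefore choose $F_0$ so that $c(x)\le1/\sigma$, all $\mu_i>0$, $\mathcal L_\mu$ is convex, and $\sum_i|\mu_i-\bar\mu_i|\le1/\sigma$. Lemma 2 gives $|\mu|\le M$ and $y\in C$. Positivity of the multipliers then gives $y\in\mathcal M$.

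By convexity, $\phi(y)-\bar f\le\|v\|\,\|y-\bar x\|$. Together with (15) and (10), this proves the left inequality in (14). For the right one, (10) gives
$$\frac\sigma2\|d\|^2\le\|\nabla\mathcal L_{\bar\mu}(y)\|\,\|d\|+\frac1\sigma\max_i|\langle\nabla c_i(y),d\rangle| .$$
Here $\|\nabla\mathcal L_{\bar\mu}(y)\|^2=O(\|x-\bar x\|^2)$ and $|\langle\nabla c_i(y),d\rangle|\le|c_i(x)|+\frac\ell2\|d\|^2$. By (15) and $\|d\|\le6\|x-\bar x\|$, both are $O(\phi(x)-\bar f)$, uniformly in $\sigma,\tau,\theta$. Solving the quadratic inequality for $\sigma\|d\|$ finishes the proof. ∎

For a slack strategy, let the *halving time* $\mathcal N$ be the least $N$ with the following property: the trial steps can be chosen so that, for all errors allowed by (1), some $k\le N$ satisfies $\phi(y^k)-\bar f\le F/2$. The trial steps may use full knowledge of the problem and of the run so far.

**Theorem 11.** *Let (P1)–(P3) hold. Fix $\rho>0$, $\Delta\in(0,1)$ and $K$ with $K_0:=K\ell_0/\ell>1$. Let $\sigma$ be large, $\theta\in[0,\sigma/2)$ and $\tau=2K(\sigma-\theta)/\ell$. Let $x^0\in\mathcal M\setminus\{\bar x\}$ satisfy $(1+K)F\le F_0$. The following hold with constants independent of $\sigma$, $\theta$ and $x^0$.*

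1. *$\mathcal N\asymp\sigma$ under each of these conditions:*
   - *$\nu_k\le s\|d^k\|^2$ for all $k$, as holds eventually under (A3);*
   - *(A2) with $\sum_k\nu_k\le RF/2$ for a fixed $R\in[0,K_0-1)$;*
   - *(A1) with $\nu_0=0$ and $\Delta_{\min}=\Delta>1/K_0$.*
2. *$\mathcal N\asymp\log\sigma$ for the max rule with $J\ge2$. If $m=1$, the same holds for $J=1$, for the rule of Proposition 6, and for the mean rule with $\nu_0=0$ and $\Delta<1/K$.*
3. *If $m=1$ and $\ell_0=\ell$, then $\mathcal N\asymp\sqrt\sigma$ for the mean rule with $\nu_0=0$ and $\Delta=1/K$.*

*Proof.* By (3), the (A2) strategy keeps $\phi(x^k)\le\phi(x^0)+RF/2$. All the other strategies keep $\phi(x^k)\le\phi(x^0)$. So Lemma 10 applies at every iteration.

*Upper bounds.* Take $\epsilon^2=F/(8A)$. By (14), $s\|d^k\|\le\epsilon$ implies $\phi(y^k)-\bar f\le F/2$. Moreover, $\Lambda F/\epsilon^2=O(1)$ and $\kappa\asymp\sigma$. The upper bounds now follow from (6), Theorems 4 and 5, and Proposition 6.

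*Lower bounds.* Let $y^k$ minimize the strongly convex function
$$g-\langle w^k,\cdot\rangle-\tfrac\theta2\|\cdot-x^k\|^2 .$$
Then $\xi^k:=w^k+\theta d^k$ satisfies (1), and we may take $\bar s=s+L$. Thus $K_*=K_0-O(1/\sigma)$. By Lemma 10, every such run follows the kink at a scale $\bar a=O(F/\sigma)$. If the gap is halved at index $N$, then $T_N\ge F/2$, so $T_N/\bar a$ is at least a constant multiple of $\sigma$.

In the first case of assertion 1, $S_N\le N\bar a$. In the second, $S_N\le RT_N$. In the third, summing (A1) gives
$$S_N\le S_{N+1}\le(1-\Delta)\big(S_N+\phi(x^0)-\phi(x^N)\big),$$
so $S_N\le(1/\Delta-1)T_N$. In each case, $S_N\le R'T_N+N\bar a$ with a fixed $R'<K_0-1$. Theorem 8 with a small fixed $\eta$ gives $T_N=O((N+1)\bar a)$. Hence $N$ is at least a constant multiple of $\sigma$.

The lower bound in assertion 2 is the first part of Theorem 9. In assertion 3 we have $1/K_*-\Delta=O(1/\sigma)$. So either $N$ is at least a constant multiple of $\sigma$, or the second part of Theorem 9 applies and gives $\sigma=O((N+1)^2)$. ∎

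**Example 1.** Consider the trust-region subproblem with
$$f(x)=\tfrac12\langle Qx,x\rangle+\langle z,x\rangle,\qquad c(x)=\tfrac12(\|x\|^2-1).$$
Suppose that its multiplier satisfies $\bar\mu>0$ and $Q+\bar\mu I\succ0$. The matrix $Q$ may be indefinite. Splitting $f$ into two convex quadratics, we get (P1)–(P3) with $\ell_0=\ell=1$. For fixed $K=\tau/(2(\sigma-\theta))>1$, the mean rule with $\nu_0=0$ has
$$\mathcal N\asymp\begin{cases}\log\sigma&\text{if }\ \tau\Delta<2(\sigma-\theta),\\ \sqrt\sigma&\text{if }\ \tau\Delta=2(\sigma-\theta),\\ \sigma&\text{if }\ \tau\Delta>2(\sigma-\theta).\end{cases}$$
The max rule with memory one has $\mathcal N\asymp\log\sigma$ in all three cases.

For any $R>K-1$, the mean rule with $\Delta=1/(1+R)$ halves the gap in $O(\log\sigma)$ iterations while $S_N\le RT_N$. Hence the rate $K-1$ given by Theorem 8 is sharp.

## 8. Conclusions

The slack strategies of InmBDCA have similar convergence guarantees but very different capacities for acceleration along a curved kink. Strategy (A3) supplies too little slack. A summable slack must be proportional to the decrease sought. The mean rule has a sharp threshold in its weight. The max rule attains the logarithmic order, which is optimal among linesearches that stay in the initial sublevel set. Proposition 6 shows that the threshold depends on measuring the slack from $\phi(y^k)$.

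Our upper and lower thresholds for the mean rule coincide for a ball. For one general strongly convex constraint they differ by the factor $\ell/\ell_0$, and for several constraints we have only the lower bound for that rule. The lower bounds concern runs that start on the kink, and those for (A1) assume no initial slack. The trial steps use $\epsilon$ and bounds on the problem data. It remains to find the exact threshold in higher codimension, and to decide whether ordinary backtracking from a fixed trial step can reach the logarithmic order.

## References

1. H. Abbaszadehpeivasti, E. de Klerk, A. Taylor, On the convergence rate of the boosted difference-of-convex algorithm (DCA), preprint, 2025.
2. N. T. An, Secant acceleration of DC iterations, arXiv:2612.00895, 2026.
3. F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong, Accelerating the DC algorithm for smooth functions, *Math. Program.* 169 (2018).
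4. F. J. Aragón Artacho, P. T. Vuong, The boosted difference of convex functions algorithm for nonsmooth functions, *SIAM J. Optim.* 30 (2020).
5. R. M. Chamberlain, M. J. D. Powell, C. Lemaréchal, H. C. Pedersen, The watchdog technique for forcing convergence in algorithms for constrained optimization, *Math. Programming Stud.* 16 (1982).
6. O. P. Ferreira, B. S. Mordukhovich, W. M. S. Santos, J. C. O. Souza, An inexact boosted difference of convex algorithm for nondifferentiable functions, arXiv:2412.05697, 2024.
7. O. P. Ferreira, E. M. Santos, J. C. O. Souza, A boosted DC algorithm for non-differentiable DC components with non-monotone line search, *Comput. Optim. Appl.* 88 (2024).
8. L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).
9. Z. Li, T. Qi, T. Zeng, An improved boosted DC algorithm for nonsmooth functions with applications in image recovery, arXiv:2602.04237, 2026.
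10. N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.
11. E. R. Panier, A. L. Tits, Avoiding the Maratos effect by means of a nonmonotone line search I: General constrained problems, *SIAM J. Numer. Anal.* 28 (1991).
12. H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004).
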